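# A Linear Step-Size Barrier for a Symmetric Double Inertial Algorithm with Pseudomonotone VIP and CFPP Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeng, Ceng, Zheng and Wang solve convex bilevel problems constrained by a variational inequality problem (VIP) and a common fixed point problem (CFPP). They use two forward–backward steps for the inner objective and an extragradient step for the VIP. We study how far their convergence theorem extends when these two parts are made symmetric. The extragradient step is replaced by $k\ge2$ plain projected steps of constant size $\lambda$, followed by Mann averaging with weight $\beta>1/k$. The other constraints enter the first projection as a damped correction. Let $\ell^*(k,\beta)$ be the threshold on $\lambda L$ for guaranteed strong convergence under their hypotheses, where $L$ is the Lipschitz constant of the pseudomonotone operator. For a VIP on the whole space, values of order $\sqrt{k\beta-1}$ are allowed as $\beta\downarrow1/k$. We construct divergent instances in $\mathbf R^4$, with a polyhedral cone and finitely many linear nonexpansive mappings, that reduce this order to $k\beta-1$. A matching convergence theorem gives $\ell^*(2,\beta)\sim(2\beta-1)/3$ as $\beta\downarrow1/2$. For every fixed $k$, all limit points of $\ell^*(k,\beta)/(k\beta-1)$ as $\beta\downarrow1/k$ lie between $2/(k+6)$ and $2/(k+2)$.

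**Keywords:** variational inequality; pseudomonotone mapping; common fixed point; Lookahead iteration; step-size threshold; counterexample

**MSC:** 65K15; 47H05; 47H09; 47J25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, with metric projection $P_C$. Given $A:\mathcal H\to\mathcal H$, the VIP asks for $p\in C$ such that $\langle Ap,y-p\rangle\ge0$ for all $y\in C$. We write $\mathrm{VI}(C,A)$ for its solution set. For an $L$-Lipschitz monotone operator, the classical method is Korpelevich's extragradient step [1]
$$u=P_C(x-\lambda Ax),\qquad v=P_C(x-\lambda Au),\qquad \lambda L<1. \tag{1}$$
Its second projection may be taken onto a half-space [2].

Zeng et al. [3] considered the minimization of a strongly convex function $\omega$ over
$$\Omega=S_*\cap \mathrm{VI}(C,A)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i),\qquad S_*=\operatorname{argmin}(f+g), \tag{2}$$
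where $A$ is pseudomonotone and the $T_i$ are nonexpansive. Their algorithm applies two forward–backward steps to $f+g$, with a linesearch developed from [4,5]. It then applies one of the $T_i$, a step of type (1), and a Mann–viscosity average. They prove strong convergence and point out a partial symmetry between the two parts of the algorithm.

The symmetry would be complete if the second step in (1) started from $u$. Plain projected steps can diverge, but the Mann average that is already present can stabilize them. Allowing $k$ steps leads to
$$x\longmapsto \beta x+(1-\beta)\big[P_C(I-\lambda A)\big]^kx. \tag{3}$$
We ask for which $\lambda$ the theorem of [3] survives with (3) in place of (1).

For $C=\mathcal H$ and $k=2$, (3) is an Ishikawa iteration [6]. For general $k$ it is the Lookahead method [7,8], whose behavior on bilinear games is studied in [9–11]. There $\beta>1/k$ is needed, and the step size is limited by the condition
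$$|\beta+(1-\beta)(1-is)^k|\le1\qquad(0\le s\le\lambda L). \tag{4}$$
For $k=2$ this reads $\lambda L\le\sqrt{2(2\beta-1)/(1-\beta)}$. Sanyal et al. [11] argue that (4) also governs smooth monotone problems without projections. Pethick et al. [12] prove global convergence for $k=2$ without projections, and treat constraints by using inner steps of extragradient type.

We show that (4) predicts the wrong order of magnitude for problem (2). Algorithm 1 below keeps the first three steps of [3] and feeds their output into (3) as a damped correction, with constant $\lambda$ and $\beta$. For every fixed $k\ge2$, its threshold $\ell^*(k,\beta)$ on $\lambda L$ satisfies
$$\frac2{k+6}<\liminf_{\beta\downarrow1/k}\frac{\ell^*(k,\beta)}{k\beta-1}\le\limsup_{\beta\downarrow1/k}\frac{\ell^*(k,\beta)}{k\beta-1}<\frac2{k+2}.$$
In the symmetric case $k=2$ the limit exists and equals $1/3$. For example, if $k=2$ and $\beta=0.55$, then (4) allows $\lambda L\le2/3$, whereas Algorithm 1 can diverge with $\lambda L=0.05$.

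The divergence comes from an interaction between the constraints. A pseudomonotone field accelerates the iterate into the boundary of $C$, and the collision increases its distance from the solution. The fixed point mappings then return it to its initial direction with almost no loss, and the process repeats.

Section 2 lists the hypotheses and tools. Section 3 proves convergence, and Section 4 constructs the divergent instances.

The closest works are [3,11,12]. The condition $\beta>1/k$ is known from the bilinear theory, and our contribution is the linear law with its constants. We use Fukushima's regularized gap function [13], which is a familiar ingredient of Lyapunov functions for continuous projection dynamics (see, e.g., [14]). We also use the classical device of turning a vector by projecting it onto slowly rotating lines (compare [15]).

## 2. Preliminaries

A mapping $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. The product of a monotone mapping and a positive function has this property. We work under the hypotheses of [3].

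**Hypothesis 1.** The functions $f,g:\mathcal H\to\mathbf R$ are convex and lower semicontinuous. The function $f$ is differentiable, and $\nabla f$ is bounded and uniformly continuous on bounded sets.

**Hypothesis 2.** The mapping $A$ is $L$-Lipschitz and pseudomonotone on $\mathcal H$, and $\|Ax\|\le\liminf\|Ax_n\|$ whenever $C\ni x_n\rightharpoonup x$.

**Hypothesis 3.** The mappings $T_1,\dots,T_N:\mathcal H\to\mathcal H$ are nonexpansive, $F:\mathcal H\to\mathcal H$ is a $\kappa$-contraction, and $\Omega\ne\emptyset$.

We extend $T_n$ periodically in $n$. The set $\Omega$ is closed and convex, so there is a unique $x^*=P_\Omega F(x^*)$. When $F=I-s\nabla\omega$ with $s>0$, this point minimizes $\omega$ over $\Omega$.

**Linesearch C** ([3,5]). Fix $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,1/8)$. Given $w$, return the first $\alpha\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ for which the points $z=\mathrm{prox}_{\alpha g}(w-\alpha\nabla f(w))$ and $y=\mathrm{prox}_{\alpha g}(z-\alpha\nabla f(z))$ satisfy
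$$\tfrac\alpha2\big(\|\nabla f(y)-\nabla f(z)\|+\|\nabla f(z)-\nabla f(w)\|\big)\le\delta\big(\|y-z\|+\|z-w\|\big).$$

**Lemma 1** ([3], Lemma 8). *For these points and every $p\in S_*$,*
$$\|y-p\|^2\le\|w-p\|^2-(1-8\delta)\big(\|w-z\|^2+\|z-y\|^2\big).$$

**Lemma 2** ([3], Lemmas 3, 5 and 6; see also [16]). *Under Hypotheses 1–3 the following hold.*

1. *A point $p\in C$ lies in $\mathrm{VI}(C,A)$ if and only if $\langle Ay,y-p\rangle\ge0$ for all $y\in C$.*
2. *If $y_n\rightharpoonup y$ and $y_n-T_iy_n\to0$, then $T_iy=y$.*
3. *If $z_n\rightharpoonup z$, $u_n\in\partial(f+g)(z_n)$ and $u_n\to0$, then $z\in S_*$.*

## 3. Convergence Analysis

Fix $k\ge2$ and $\beta\in(1/k,1)$. Throughout, $\ell$ is an upper bound for $\lambda L$, and
$$t=1-\beta,\qquad \varepsilon=k\beta-1,\qquad\varrho=(1+\ell)^k.$$

**Algorithm 1.** **Initial Step:** Choose $x_0\in\mathcal H$, $x_1\in C$, $\lambda>0$, $\eta\in(0,1]$, and bounded nonnegative sequences $\{\mu_n\},\{\rho_n\},\{\gamma_n\},\{\tau_n\}$. A quotient with zero denominator is read as $+\infty$.

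**Step 1.** Set $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\mu_n,\gamma_n\tau_n/\|x_n-x_{n-1}\|\}$.

**Step 2.** Obtain $\alpha_n,z_n,y_n$ from Linesearch C at $w_n$.

**Step 3.** Set $q_n=T_ny_n+\delta_n(T_ny_n-T_nx_{n-1})$, where $\delta_n=\min\{\rho_n,\gamma_n\tau_n/\|y_n-x_{n-1}\|\}$.

**Step 4.** Set $b_n=\eta(x_n-q_n)+\gamma_n(x_n-F(x_n))$ and
$$v_n=[P_C(I-\lambda A)]^{k-1}P_C(x_n-\lambda Ax_n-b_n).$$

**Step 5.** Set $x_{n+1}=\beta x_n+tv_n$.

**Condition 1.** We have $\inf_n\alpha_n>0$, $\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum_n\gamma_n=\infty$ and $\tau_n\to0$.

Call $\ell$ *admissible* if there is $\eta\in(0,1]$ such that $x_n\to x^*$ whenever Hypotheses 1–3 and Condition 1 hold and $\lambda L\le\ell$. Let $\ell^*(k,\beta)$ be the supremum of the admissible values.

**Remark 1.** Steps 1–3 are those of [3]. Some change in the way $q_n$ enters Step 4 is necessary. Take $\mathcal H=C=\mathbf C$, $f=g=0$, $F=0$, no inertia, $\lambda Ax=i\ell x$ and $T_1x=e^{ik\arctan\ell}x$. Then $k$ plain steps from $q_n$ give $(1+\ell^2)^{k/2}x_n$. Thus substituting them directly into the algorithm of [3] fails for every $\ell>0$ and $\beta<1$.

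To analyze Steps 4 and 5, define the *sweep* from $x\in C$ with forcing $b\in\mathcal H$ by
$$\xi_0=x,\quad a_0=\lambda Ax+b,\quad a_j=\lambda A\xi_j\ (j\ge1),\quad \xi_{j+1}=P_C(\xi_j-a_j),\quad x'=\beta x+t\xi_k.$$
The sweep is *free* if $b=0$. Indices in sums run over $0,\dots,k-1$ unless restricted. Put
$$d_j=\xi_{j+1}-\xi_j,\quad \nu_{j+1}=-a_j-d_j,\quad e_j=\tfrac12\|d_j\|^2,\quad r=\|d_0\|,$$
$$D=\sum_jd_j,\quad Q=\sum_j\|d_j\|^2,\quad V=Q-\frac{\|D\|^2}k=\frac1k\sum_{j<i}\|d_i-d_j\|^2.$$
The projection inequality says that
$$\langle\nu_j,y-\xi_j\rangle\le0\qquad(y\in C,\ 1\le j\le k). \tag{5}$$
Hence
$$G_j:=-\langle a_j,d_j\rangle-e_j=e_j+\langle\nu_{j+1},d_j\rangle\ge e_j.$$
In a free sweep, $G_j$ is the regularized gap function [13] at $\xi_j$. Finally, set
$$S=\sum_jG_j-\frac\beta2\|D\|^2=\sum_j(G_j-e_j)+\frac V2-\frac{\varepsilon}{2k}\|D\|^2. \tag{6}$$

**Lemma 3.** *For every sweep and every $p\in\mathcal H$,*
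$$\tfrac12\|x'-p\|^2-\tfrac12\|x-p\|^2=tS-t\sum_j\big[\langle a_j,\xi_j-p\rangle+\langle\nu_{j+1},\xi_{j+1}-p\rangle\big]. \tag{7}$$

**Proof.** Since $d_j=-a_j-\nu_{j+1}$,
$$\tfrac12\|\xi_{j+1}-p\|^2-\tfrac12\|\xi_j-p\|^2=G_j-\langle a_j,\xi_j-p\rangle-\langle\nu_{j+1},\xi_{j+1}-p\rangle.$$
Sum over $j$ and use $\|x'-p\|^2=\beta\|x-p\|^2+t\|\xi_k-p\|^2-\beta t\|D\|^2$. □

For a free sweep from $x$, primes will mark the quantities of the free sweep from $x'$. The map $P_C(I-\lambda A)$ is $(1+\ell)$-Lipschitz. Therefore $\|d_{j+1}\|\le(1+\ell)\|d_j\|$, and the vectors $d_j,d_j',a_j-a_0,a_j'-a_0$ are all $O(r)$.

A *sweep functional* is a fixed linear combination of the $G_j$ and of inner products among the vectors $d_j$ and $a_j-a_0$. We write $\Psi(x)$ for the value of such a functional on the free sweep from $x$. A *certificate* for $(k,\beta,\ell)$ is a nonnegative sweep functional $\Psi$ such that, for some $c>0$,
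$$tS+\Psi'-\Psi\le-cr^2 \tag{8}$$
for all free sweeps with $\lambda L\le\ell$.

**Lemma 4.** *Let $\Psi$ be a certificate, let $p\in\mathrm{VI}(C,A)$, and put $\Gamma(x)=\frac12\|x-p\|^2+\Psi(x)$. The result $x^b$ of the sweep from $x$ with forcing $b$ satisfies*
$$\Gamma(x^b)\le\Gamma(x)-\tfrac c2r^2-t\langle b,x-p\rangle+K\|b\|^2. \tag{9}$$
*Here $r$ belongs to the free sweep from $x$, and $K>0$ depends only on $k,\beta,\ell$ and the certificate.*

**Proof.** Compare the free sweep from $x$ with a sweep from $\tilde x\in C$ with forcing $b$, marked by tildes. Put $h=\|\tilde x-x\|+\|b\|$. Corresponding vectors differ by $O(h)$. For $j\ge1$, (5) gives
$$\langle\nu_j,\tilde\xi_j-\xi_j\rangle\le0\le\langle\tilde\nu_j,\tilde\xi_j-\xi_j\rangle.$$
Both normals equal $-a_0+O(r+h)$, so
$$\langle a_0,\tilde\xi_j-\xi_j\rangle=O(h(r+h))\qquad(1\le j\le k). \tag{10}$$
Every sweep functional $\Phi$ equals $\langle a_0,\sum_jc_jd_j\rangle$, for some constants $c_j$, plus a combination of inner products of vectors of size $O(r)$. Consequently
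$$\tilde\Phi-\Phi=-c_0\langle a_0,\tilde x-x\rangle+O(h(r+h)). \tag{11}$$

Apply (11) first to $S$ with $\tilde x=x$. Then apply it to $\Psi$ at the points $x'$ and $x^b=x'+t(\tilde\xi_k-\xi_k)$, using (10) and $a_0'-a_0=O(r)$. This shows that $\tilde S-S$ and $\Psi(x^b)-\Psi(x')$ are both $O(\|b\|(r+\|b\|))$.

By (5), (7) and Lemma 2,
$$\tfrac12\|x^b-p\|^2-\tfrac12\|x-p\|^2\le t\tilde S-t\langle b,x-p\rangle.$$
Now (8) and Young's inequality give (9). □

We give two certificates. The first works for every $\beta>1/k$, and the second provides the constants as $\beta\downarrow1/k$.

**Lemma 5.** *A certificate exists for $\ell=\varepsilon/(6k^2)$.*

**Proof.** Let $E=\langle\nu_k,D\rangle\ge0$ and $\Psi=E+\frac12\|D\|^2$. We have
$$S-E=\sum_j\langle a_{k-1}-a_j,d_j\rangle+\langle d_{k-1},D\rangle-\tfrac12Q-\tfrac\beta2\|D\|^2,$$
so $\Psi$ is a sweep functional. The sum on the right is at most $\ell\sum_{j\le i\le k-2}\|d_i\|\|d_j\|\le k\ell Q/2$. Also $\|d_{k-1}\|\le\varrho\sqrt{Q/k}$.

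Since $D'=\beta D+\xi_k'-\xi_k$, (5) gives $\langle\nu_k,D'\rangle\le\beta E$. The map $x\mapsto\xi_k+\nu_k=\xi_{k-1}-a_{k-1}$ is $\varrho$-Lipschitz. Thus
$$\Psi'\le\beta E+\tfrac12\|D'+\nu_k'-\nu_k\|^2\le\beta E+\tfrac12(\beta+t\varrho)^2\|D\|^2.$$
Using $(\beta+t\varrho)^2\le\beta+t\varrho^2$, we obtain
$$tS+\Psi'-\Psi\le-\frac t2\Big[(1-k\ell)Q-2\varrho\sqrt{Q/k}\,\|D\|+(\beta+1-\varrho^2)\|D\|^2\Big].$$
Here $k\ell<\beta/6$, so $\varrho^2\le1+3k\ell\le1+\varepsilon/4$ and
$$k(1-k\ell)(\beta+1-\varrho^2)\ge k\beta-4k^2\ell=1+\varepsilon/3>\varrho^2.$$
The bracket is therefore positive definite in $(\sqrt Q,\|D\|)$. Since $Q\ge r^2$, (8) follows. □

**Lemma 6.** *Let $M_k=2k-1+\lfloor(k-1)^2/4\rfloor$. There is a constant $K_k$, depending only on $k$, such that*
$$\Psi=\frac1k\Big[kG_0+(k-1)G_1+\sum_{1\le j<k/2}(k-2j)e_j+\tfrac1{16}\|d_1-d_0\|^2\Big]$$
*is a certificate whenever*
$$\ell,\varepsilon\le1\qquad\text{and}\qquad M_k\ell+K_k(\ell+\varepsilon)^2<k\varepsilon/2. \tag{12}$$

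**Proof.** Clearly $\Psi\ge0$. Put $u=\ell r^2$, $\varsigma=\ell+\varepsilon$, and
$$Y=\xi_1'-\xi_k=d_0'-\beta D,\qquad Z=\sum_{j\ge1}\|d_1'-d_j\|^2,\qquad\Delta^2=\|Y\|^2+Z+\|d_1-d_0\|^2.$$
We write $\lesssim$ for an inequality that holds up to $O(\varsigma r(\Delta+\varsigma r))$, with constants depending only on $k$.

We have $\Delta=O(r)$ and $d_j-d_0=O(\Delta)$. Hence $V=O(\Delta^2)$, while $d_0'-d_0$ and $x'-\xi_{k-1}=d_{k-1}-\beta D$ are $O(\Delta+\varsigma r)$. Every step of either sweep has length at most $r+O(\Delta+\varsigma r)$. It follows that
$$\langle a_j-a_i,d_i\rangle\lesssim(i-j)u\quad(j<i),\qquad\langle a_j-a_i',d_i'\rangle\lesssim(k-1-j+i)u. \tag{13}$$
Define
$$W_{ji}=-\langle\nu_{j+1},d_i\rangle=e_j-G_i-\tfrac12\|d_i-d_j\|^2+\langle a_j-a_i,d_i\rangle. \tag{14}$$
The same identity holds for $W_{ji}'=-\langle\nu_{j+1},d_i'\rangle$, with primes on $G_i,d_i,a_i$.

**Claim 1.** We have
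$$\begin{aligned}ktS\lesssim{}&\sum_j(k-j)G_j-\sum_{j\ge1}(j-1)e_j-kG_0'-(k-1)G_1'-\frac k2\|Y\|^2-\frac Z2\\&+\Big[\frac{k^3-k}6+k(k-1)\Big]u-\frac{k(k-1)}2\varepsilon r^2.\end{aligned} \tag{15}$$

Apply (5) to $\nu_1$ with $y=\xi_1'$, and to $\nu_2,\dots,\nu_k$ with $y=\xi_2'$. Adding gives
$$0\le\sum_{j<i}W_{ji}+\sum_jW_{j0}'+\sum_{j\ge1}W_{j1}'-\beta\sum_{i,j}W_{ji}. \tag{16}$$
Let $P=\sum_j(G_j-e_j)$. By (13) and (14),
$$\begin{aligned}
\sum_{j<i}W_{ji}&\lesssim\sum_j\big[(k-1-j)e_j-jG_j\big]-\frac k2V+\frac{k^3-k}6u,\\
\sum_jW_{j0}'&\lesssim\sum_je_j-kG_0'-\frac V2-\frac k2\|Y\|^2+\frac{k(k-1)}2u,\\
\sum_{j\ge1}W_{j1}'&\lesssim\sum_{j\ge1}e_j-(k-1)G_1'-\frac Z2+\frac{k(k-1)}2u,\\
-\beta\sum_{i,j}W_{ji}&\lesssim k\beta(P+V).
\end{aligned}$$
The second line uses $\sum_j\|d_0'-d_j\|^2=V+k\|Y+\varepsilon D/k\|^2$. The fourth uses
$$\sum_{i,j}\langle a_j-a_i,d_i\rangle=\sum_{j<i}\langle a_j-a_i,d_i-d_j\rangle=O(\ell r\Delta).$$
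By (6), $ktS\lesssim kt(P+V/2)-k(k-1)\varepsilon r^2/2$. Add the right side of (16) to this bound. The coefficient of $P$ becomes exactly $k$. The coefficient of $V$ becomes $\varepsilon/2$, and $\varepsilon V\lesssim0$. This proves (15).

**Claim 2.** For $1\le m\le k-1$,
$$\sum_{i=1}^m(e_i'-e_{k-1}-iu)\lesssim\tfrac12\|Y\|^2. \tag{17}$$

Apply (5) to $\nu_k$ with $y=\xi_{m+1}'$, and to $\nu_2'$ with $y=\xi_k$. The sum of these inequalities is
$$0\le\sum_{i=1}^mW_{k-1,i}'+(G_1'-e_1')+\langle\nu_2'-\nu_k,Y\rangle.$$
Moreover,
$$\langle\nu_2'-\nu_k,Y\rangle\lesssim\langle d_{k-1}-d_1',Y\rangle\le\tfrac12\|d_1'-d_{k-1}\|^2+\tfrac12\|Y\|^2.$$
Now (13), (14) and $G_i'\ge e_i'$ give (17).

**Claim 3.** Inequality (8) holds.

By (5), $W_{j-1,j}\ge0$. Hence $e_j\le G_j\lesssim e_{j-1}+u$ for $j\ge1$, and
$$\sum_{j\ge2}(k-j)G_j-\sum_{j\ge1}(j-1)e_j\lesssim\sum_{j\ge1}(k-2j)e_j+\frac{(k-1)(k-2)}2u.$$
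Since $\sum_{j\ge1}(k-2j)=0$, we can write
$$\sum_{j\ge1}(k-2j)e_j=\sum_{j\ge1}(k-2j)\big[e_j-e_{k-1}+(k-1-j)u\big]-\frac{k(k-1)(k-2)}6u.$$
Each bracket is $\gtrsim0$, so the terms with $j\ge k/2$ may be dropped. For $j<k/2$, write the bracket as
$$(e_j-e_j')+(k-1)u+(e_j'-e_{k-1}-ju).$$
The weights $k-2j$ in this range are positive, decrease from $k-2$, and have sum $\lfloor(k-1)^2/4\rfloor$. By (17) and summation by parts, the last summands contribute $\lesssim\frac{k-2}2\|Y\|^2$.

Substitute these estimates into (15). The coefficients of $u$ add up to $(k-1)M_k$. If $\Psi_0$ denotes $\Psi$ without its last term, we obtain
$$k(tS+\Psi_0'-\Psi_0)\lesssim-\|Y\|^2-\frac Z2-(k-1)\Big(\frac{k\varepsilon}2-M_k\ell\Big)r^2.$$

To handle the last term, note that
$$d_0'-d_1'=Y+\frac{\varepsilon D}k+\frac{d_0-d_1}k+\frac1k\Big[(d_1-d_1')+\sum_{j\ge1}(d_j-d_1')\Big].$$
Thus $\|d_0'-d_1'\|^2\lesssim\frac12\|d_0-d_1\|^2+4(\|Y\|^2+Z)$, and therefore
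$$k(tS+\Psi'-\Psi)\lesssim-\frac{\Delta^2}{32}-(k-1)\Big(\frac{k\varepsilon}2-M_k\ell\Big)r^2.$$
By Young's inequality, the suppressed error is at most $\Delta^2/32+O(\varsigma^2r^2)$. This proves the lemma. □

**Theorem 1.** *Suppose that $\ell=\varepsilon/(6k^2)$ or that (12) holds. There is $\eta_0=\eta_0(k,\beta,\ell)>0$ with the following property. Under Hypotheses 1–3 and Condition 1, if $\lambda L\le\ell$ and $0<\eta\le\eta_0$, then Algorithm 1 converges strongly to $x^*$.*

**Proof.** Take the certificate from Lemma 5 or 6 and apply Lemma 4 with $p=x^*$. Put $\Gamma_n=\Gamma(x_n)$ and $X_n=\|x_n-p\|$, and let $r_n$ be the value of $r$ for the free sweep from $x_n$. Set
$$R_n=\|w_n-T_ny_n\|^2+(1-8\delta)\big(\|w_n-z_n\|^2+\|z_n-y_n\|^2\big).$$

**Claim 1.** The sequence $\{x_n\}$ is bounded.

Lemma 1 gives $2\langle w_n-T_ny_n,w_n-p\rangle\ge R_n$ and $\|w_n-T_ny_n\|\le2\|w_n-p\|$. Both $\|w_n-x_n\|$ and $\|q_n-T_ny_n\|$ are at most $\gamma_n\tau_n$. Hence
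$$\begin{aligned}\langle b_n,x_n-p\rangle&\ge\tfrac\eta2R_n+\gamma_n\big[(1-\kappa)X_n^2-\langle F(p)-p,x_n-p\rangle\big]-o(\gamma_n)(1+X_n^2),\\ \|b_n\|^2&\le2\eta^2R_n+o(\gamma_n)(1+X_n^2).\end{aligned}$$
Take $\eta_0=\min\{1,t/(8K)\}$. For large $n$, (9) yields
$$\Gamma_{n+1}\le\Gamma_n-\tfrac c2r_n^2-\tfrac{t\eta}4R_n-t\gamma_nB_n, \tag{18}$$
where
$$B_n=\tfrac{1-\kappa}2X_n^2-\langle F(p)-p,x_n-p\rangle-o(1).$$
The numbers $B_n$ are bounded below, and are positive when $X_n$ is large. Also $\Gamma$ is bounded on bounded sets. Thus $\Gamma_{n+1}\le\max\{\Gamma_n,\mathrm{const}\}$, and the claim follows from $X_n^2\le2\Gamma_n$.

We finish with a block version of the usual subsequence argument (compare [17]). Put $I_m=\{mN+1,\dots,(m+1)N\}$, $\bar\Gamma_m=\Gamma_{mN+1}$ and $\bar\gamma_m=\sum_{n\in I_m}\gamma_n$.

**Claim 2.** For each $h>0$ there is $h'>0$ such that $\bar\Gamma_{m+1}\le\max\{h,\bar\Gamma_m-h'\bar\gamma_m\}$ for all large $m$.

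Otherwise, along a subsequence of blocks, $\bar\Gamma_{m+1}>h$ and $\bar\Gamma_{m+1}\ge\bar\Gamma_m-o(\bar\gamma_m)$. By (18), $r_n\to0$ and $R_n\to0$ on these blocks. Hence $b_n\to0$ and $x_{n+1}-x_n\to0$ there. After passing to a further subsequence, the points $x_n,w_n,z_n,y_n$ with $n\in I_m$ have a common weak limit $\hat x\in C$.

Each $T_i$ occurs in every block, so $\hat x\in\bigcap_i\mathrm{Fix}(T_i)$ by Lemma 2. The vectors
$$(w_n-z_n)/\alpha_n+\nabla f(z_n)-\nabla f(w_n)\in\partial(f+g)(z_n)$$
tend to zero, so $\hat x\in S_*$.

For the VIP we argue as in [3], Lemma 12. If $A\hat x=0$, then $\hat x$ is a solution. Otherwise $\liminf\|Ax_n\|>0$. For $y\in C$, (5) and $r_n\to0$ give $\liminf\langle Ax_n,y-x_n\rangle\ge0$. Adding a vanishing multiple of $Ax_n$ to $y$ produces $\hat y_n\to y$ with $\langle Ax_n,\hat y_n-x_n\rangle\ge0$. By pseudomonotonicity, $\langle A\hat y_n,\hat y_n-x_n\rangle\ge0$, and in the limit $\langle Ay,y-\hat x\rangle\ge0$. Thus $\hat x\in\Omega$.

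Consequently $\langle F(p)-p,\hat x-p\rangle\le0$. Since $\sum_{n\in I_m}\gamma_nB_n\le o(\bar\gamma_m)$, we get $X_n\to0$ and $X_{n+1}\to0$ on these blocks. The function $\Gamma$ is continuous and $\Gamma(p)=0$, so $\bar\Gamma_{m+1}\to0$. This is a contradiction.

Claim 2 and $\sum_m\bar\gamma_m=\infty$ imply $\bar\Gamma_m\to0$. As $\Gamma_{n+1}\le\Gamma_n+O(\gamma_n)$, we conclude that $x_n\to x^*$. □

**Remark 2.** If $C=\mathcal H$, then $G_j=e_j$ and $\|d_j-d_0\|\le(\varrho-1)r$ in every free sweep. For $\varrho\le2$, (6) gives
$$S\le\tfrac k2\big[(\varrho-1)^2-\varepsilon(2-\varrho)^2\big]r^2.$$
For such problems the preceding proof works with $\Psi=0$ whenever $\varrho-1<\sqrt\varepsilon/(1+\sqrt\varepsilon)$. Thus values of $\ell$ of order $\sqrt\varepsilon$ are allowed on the whole space, even with CFPP constraints.

## 4. Divergent Instances

A *divergent instance* for $(k,\beta,\ell,\eta)$ consists of the following data in $\mathbf R^4$, with $f=g=0$, $F=0$ and $\lambda=1$:

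- a polyhedral cone $C$ and an $\ell$-Lipschitz pseudomonotone mapping $A$ with $A0=0$;
- finitely many mappings $T_i$, each a rotation (possibly the identity) or an orthogonal projection onto a line through the origin;
- a point $x_0=x_1\in C$ from which Algorithm 1 is unbounded whenever $\tau_n\le1$ and $\sup_n\gamma_n$ is sufficiently small.

These data satisfy Hypotheses 1–3, with $x^*=0$ and $\alpha_n=\sigma$. If such an instance exists for every $\eta\in(0,1]$, then $\ell^*(k,\beta)\le\ell$.

We build these instances from planar configurations. Let $\mathbf e=(0,1)$. A *fall* consists of a convex polyhedron $E\subset\mathbf R^2$ whose unique lowest point is the origin, and a point $\zeta^0\in E\setminus\{0\}$. We require that either $E=\{0\}\times[0,\infty)$, or $E$ contains the upward vertical ray from $\zeta^0-k\mathbf e$. Iterate free sweeps from $\zeta^0$ on $E$ with the constant field $\lambda A\equiv\mathbf e$. If $\zeta^n$ are the iterates, the *gain* of the fall is
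$$\mathcal G=t\sum_{n\ge0}S(\zeta^n).$$

This series converges. Indeed, $\zeta_2\ge\varpi\|\zeta\|$ on $E$ for some $\varpi>0$. Each projected step lowers the height by at least $\|d_j\|^2$, so $\zeta^n\to0$. Once $\|\zeta\|\le\varpi$, we have
$$\xi_1=\dots=\xi_k=0,\qquad\zeta'=\beta\zeta,\qquad S(\zeta)=\zeta_2-\tfrac{1+\beta}2\|\zeta\|^2. \tag{19}$$
This also shows that the gain of a fixed fall is defined and continuous for all $\beta\in(0,1)$.

**Lemma 7.** *If some fall satisfies*
$$\mathcal G>\frac{\varepsilon\big((1+\ell)^k-1\big)}{4k\ell^2}, \tag{20}$$
*then a divergent instance exists for every $\eta\in(0,1]$.*

**Proof.** Since (20) is strict, we may decrease $\ell$ slightly. It therefore suffices to obtain a Lipschitz constant arbitrarily close to $\ell$. Put
$$H=\zeta_2^0+1/\ell,\qquad\zeta^*=(\zeta_1^0,H),\qquad \hat E=E\cap\{\zeta_2\le H+2\},$$
$$\chi(\zeta)=\min\big\{\ell(H-\zeta_2)_+,\ (1-\ell\,\mathrm{dist}(\zeta,\hat E))_+\big\}.$$
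The function $\chi$ is $\ell$-Lipschitz and has compact support. On $\hat E$ it vanishes at heights at least $H$ and equals $1$ at heights at most $\zeta_2^0$.

**Claim 1.** Consider the field $\chi\mathbf e$ on $\hat E$. For some $\mathcal G_0>0$ there are finite orbits from $\zeta^*$, ending arbitrarily close to $0$, that consist of one sweep with forcing $s\mathbf e$ followed by free sweeps and satisfy
$$t\sum S-\frac{ts^2}{2\eta}\ge\mathcal G_0. \tag{21}$$

The free sweep from $\zeta^*-p\mathbf e$, where $0\le p\le1/\ell$, stays on the same vertical line. It changes the depth $p$ to $\varphi(p)=p+t\|D\|$. The function $\varphi$ is continuous, $\varphi(0)=0$, and $0<\|D\|\le(\varrho-1)p$ for $p>0$.

The intermediate value theorem gives $1/\ell=p_0>p_1>\cdots>0$ with $\varphi(p_{i+1})=p_i$. The limit of this sequence is a fixed point of $\varphi$, hence is $0$. By (6), the sweeps from any depth $p_m$ to the depth $p_0$ contribute to $t\sum S$ at least
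$$-\frac{\varepsilon(\varrho-1)}{2k}\sum_{i\ge0}p_{i+1}(p_i-p_{i+1})\ge-\frac{\varepsilon(\varrho-1)}{4k\ell^2}.$$

For small $s\ge0$, the sweep from $\zeta^*$ with forcing $s\mathbf e$ has $S=O(s^2)$. The resulting depth is continuous in $s$, vanishes at $s=0$, and is at least $ts$. For large $m$ it therefore equals $p_m$ for some $s\le p_m/t$. After reaching $\zeta^0$, the orbit follows the given fall. Taking $m$ large and using (20) proves the claim.

We now lift this motion to points $(v,\zeta,w)\in\mathbf R\times\mathbf R^2\times\mathbf R$. For large $R$, let
$$C=\{(v,(v/R)\zeta,w):v\ge0,\ \zeta\in\hat E,\ w\in\mathbf R\},\qquad J(v,\zeta,w)=R^{-1}(-\zeta_2,v\mathbf e,0).$$
The set $C$ is a polyhedral cone and $J$ is skew-symmetric. Put $\hat\chi=\chi(R\zeta/v)$ for $v>0$, put $\hat\chi=0$ otherwise, and define $A_0x=\hat\chi(x)Jx$.

For $v>0$ we have $A_0=(v/R)\psi(R\zeta/v)$, where $\psi(y)=\chi(y)(-y_2/R,\mathbf e,0)$. The map $\psi$ is $(\ell+O(1/R))$-Lipschitz, and its support does not depend on $R$. Almost everywhere, the derivative of $A_0$ in $\zeta$ is $\psi'(y)$, and its derivative in $v$ is $(\psi(y)-\psi'(y)y)/R$. Also $A_0$ is continuous and vanishes for $v\le0$. Hence $A_0$ is $(\ell+O(1/R))$-Lipschitz on $\mathbf R^4$.

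For a rotation or a projection onto a line $T$, let $U_Tx$ be the result of the sweep from $x$ with operator $A_0$ and forcing $b=\eta(x-Tx)$. Each $U_T:C\to C$ is continuous and positively homogeneous. Since $C$ is a cone and $\langle A_0x,x\rangle=0$, (7) becomes
$$\tfrac12\|U_Tx\|^2-\tfrac12\|x\|^2=tS-t\langle b,x\rangle. \tag{22}$$
Write $x\rightsquigarrow y$ if $y$ is a limit of images of $x$ under finite compositions of such maps. This relation is transitive and invariant under positive scaling.

**Claim 2.** For large $R$, the point $x^\circ=(R,\zeta^*,0)$ satisfies $x^\circ\rightsquigarrow(v_\infty,0,0)$ for some $v_\infty>\|x^\circ\|$.

Translate $(R,0,0)$ to the origin and let $R\to\infty$. The translated cones converge to $\mathbf R\times\hat E\times\mathbf R$, so their projections converge locally uniformly. The translated fields converge locally uniformly to $(0,\chi(\zeta)\mathbf e,0)$.

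Fix an orbit from Claim 1 and take the rotation $T=\exp(-(s/\eta)J)$. Its forcing at $x^\circ$ tends to $(0,s\mathbf e,0)$, and
$$\langle b,x^\circ\rangle=\tfrac\eta2\|x^\circ-Tx^\circ\|^2\to s^2/(2\eta).$$
Apply $U_T$ once and then $U_I$ as many times as the planar orbit requires. The translated sweeps and their values of $S$ converge to the planar ones. By (21) and (22), for large $R$ we reach a point $x=(v,\zeta,0)$ with $v\ge R/2$ and
$$\|x\|^2\ge\|x^\circ\|^2+\mathcal G_0.$$
The planar orbit can be chosen so that $2\|\zeta\|\le\min\{\varpi,\zeta_2^0\}$ and $\|\zeta\|^2<\mathcal G_0$.

At such a point $\hat\chi=1$, and $\zeta-(v/R)\mathbf e$ is normal to $\hat E$ at $0$. Thus $\xi_1=\dots=\xi_k=(v+\zeta_2/R,0,0)$, and
$$U_I(v,\zeta,0)=(v+t\zeta_2/R,\beta\zeta,0).$$
The iterates of $U_I$ converge to $(v_\infty,0,0)$ with $v_\infty\ge v$. Since $v^2=\|x\|^2-\|\zeta\|^2>\|x^\circ\|^2$, the claim follows.

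Fix such an $R$, and let $z$ be the unit vector in the direction $(R,\zeta^*+\mathbf e,0)$.

**Claim 3.** We have $z\rightsquigarrow\vartheta z$, where $\vartheta=v_\infty/\|x^\circ\|>1$.

Consider the convex subcones
$$\Pi_0=\{(v,0,w):v\ge0\},\qquad\Pi_1=\{(v,\zeta,w)\in C:\zeta_2\ge vH/R\}.$$
The field $A_0$ vanishes on $\Pi_1$. For $x\in\Pi_0$, the vector $-A_0x$ is normal to $C$ at every point of $\Pi_0$.

Suppose that nonzero $x,y$ lie in the same subcone and make an acute angle, and let $T$ be the projection onto $\mathbf Ry$. Then
$$U_Tx=x-t\eta(x-Tx), \tag{23}$$
and iteration gives $x\rightsquigarrow Tx$. Using $n$ equally spaced lines turns a vector through an angle $\phi<\pi$ and multiplies its norm by $\cos^n(\phi/n)$, which tends to $1$. Within either subcone, we can therefore turn a vector through any angle less than $\pi$ without loss in the limit.

Both subcones contain $(0,0,1)$, and $\Pi_1$ contains $z$ and $x^\circ$. Hence we can pass from $z$ to the direction of $x^\circ$, apply Claim 2, and return through $(0,0,1)$. This proves the claim.

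**Claim 4.** A fixed periodic sequence of mappings makes Algorithm 1 diverge.

Fix $\vartheta_1\in(1,\vartheta)$. The cone $\Pi_1$ is a neighborhood of $z$ relative to $C$. By Claim 3 and continuity, there are $h>0$ and a finite composition $U$ that maps the compact set
$$B=\{x\in C:\langle x,z\rangle=1,\ \|x-z\|\le h\}$$
into $\Pi_1\cap\{\langle\cdot,z\rangle>\vartheta_1\}$. Append sufficiently many maps (23) with $T$ the projection onto $\mathbf Rz$. We obtain $U=U_{T_N}\cdots U_{T_1}$ with
$$\langle Ux,z\rangle>\vartheta_1,\qquad\mathrm{dist}(Ux,\mathbf Rz)<h\qquad(x\in B). \tag{24}$$

By compactness, for all sufficiently small $\iota>0$ these inequalities persist when each of the $N$ forcing vectors is changed by at most $\iota$ and $A_0$ is replaced by
$$Ax=(\hat\chi(x)+\iota)Jx.$$
This operator is pseudomonotone on $\mathbf R^4$ and is $(\ell+O(1/R))$-Lipschitz.

Run Algorithm 1 with these data from $x_0=x_1=z$. Since $y_n=w_n$,
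$$\|b_n-\eta(x_n-T_nx_n)\|\le\gamma_n(\|x_n\|+2\tau_n).$$
Suppose that a period starts in $aB$ with $a\ge1$. During that period $\|x_n\|=O(a)$. If $\tau_n\le1$ and $\sup_n\gamma_n$ is small enough, all the errors are therefore at most $a\iota$. By homogeneity and (24), the period ends in $a'B$ with $a'>\vartheta_1a$. Thus $\|x_{mN+1}\|\ge\vartheta_1^m$ for all $m$. □

It remains to find falls with large gain. A single head-on collision suffices for the general bound.

**Theorem 2.** *Let $k\ge2$ and $\beta\in(1/k,1)$. If $\ell>0$ satisfies*
$$\frac{k\ell^2}{(1+\ell)^k-1}>\frac{2\beta(k\beta-1)}{(1+\beta)^2}, \tag{25}$$
*then a divergent instance exists for every $\eta\in(0,1]$.*

**Proof.** Take $E=\{0\}\times[0,\infty)$ and $\zeta^0=(0,h)$, where $h=(1+\beta)/(2\beta)<k$. The first sweep reaches the origin by steps of lengths $s_j\in[0,1]$ with sum $h$. Since $G_j=s_j-s_j^2/2\ge s_j/2$, it has $S\ge h/2-\beta h^2/2$.

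The later heights are $\beta^nh\le1$, so (19) applies. Summing gives
$$\mathcal G\ge t\Big(\frac h2-\frac{\beta h^2}2\Big)+\beta h-\frac{\beta^2h^2}2=\frac{(1+\beta)^2}{8\beta}.$$
Thus (25) implies (20). □

For $k=2$ and $\beta=0.55$, condition (25) holds at $\ell=0.05$, as stated in the introduction. To reach the exact constant for $k=2$, we use many glancing collisions.

**Lemma 8.** *For $k=2$ and $\beta=1/2$, there are falls with gain at least $3/4-h$ for every $h>0$.*

**Proof.** For these parameters, (6) is a sum of nonnegative terms:
$$S=\langle\nu_1,d_0\rangle+\langle\nu_2,d_1\rangle+\tfrac14\|d_1-d_0\|^2.$$
It is therefore enough to count selected contributions.

Fix $\phi_*\in(0,\pi/2)$ and a large integer $m$. Put $\phi=(\pi/2-\phi_*)/m$, and assume that $3\phi<\sin\phi_*$. For $0\le i\le m$, let
$$s_i=\cos(i\phi),\quad c_i=\sin(i\phi),\quad\mathbf u_i=(c_i,-s_i),\quad\mathbf n_i=(s_i,c_i).$$
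Then $s_i\ge\sin\phi_*$, $-\mathbf e=s_i\mathbf u_i-c_i\mathbf n_i$, and $\langle\mathbf n_i,\mathbf u_{i+1}\rangle=-\langle\mathbf u_i,\mathbf n_{i+1}\rangle=\sin\phi$.

We construct polyhedra $E_i$ whose last edge is unbounded, with direction $\mathbf u_i$ and inward normal $\mathbf n_i$. Say that the orbit *slides* on this edge if, from some time on, both projections in each sweep are orthogonal projections onto its line. During sliding, if $y$ is the distance of $\xi_0$ from that line, then $y\le c_i$ and
$$d_0=s_i\mathbf u_i-y\mathbf n_i,\qquad d_1=s_i\mathbf u_i,\qquad\langle\nu_1,d_0\rangle=(c_i-y)y. \tag{26}$$
Each iteration advances $\xi_0$ by $s_i$ along the edge and halves $y$.

Start on the boundary of $E_0=\{\zeta_1\ge0\}$, where the orbit slides. Suppose that it slides on the last edge of $E_i$. At a late sweep with $y\le\phi^2$, put
$$p=\xi_2-3\phi\,\mathbf u_i,\qquad E_{i+1}=E_i\cap\{\langle\zeta-p,\mathbf n_{i+1}\rangle\ge0\}.$$
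Every point of $E_i$ with $\langle\zeta-p,\mathbf u_i\rangle\le0$ remains in $E_{i+1}$. If the sweep is late enough, this includes all points computed before the present $\xi_2$. Those points are therefore unchanged.

The vector $\xi_1-\mathbf e-p=3\phi\,\mathbf u_i-c_i\mathbf n_i$ has a positive $\mathbf u_{i+1}$-component and a negative $\mathbf n_{i+1}$-component. Thus the recomputed $\xi_2$ lies on the new edge, and
$$\langle\nu_2,d_1\rangle=(c_i\cos\phi+3\phi\sin\phi)(s_i-3\phi)\sin\phi=c_is_i\phi+O(\phi^2).$$
The next iterate $\zeta'=(\xi_0+\xi_2)/2$ satisfies
$$\zeta'-\mathbf e-p=\tfrac12(\xi_2-p)+\tfrac32\phi\,\mathbf u_i-(c_i-y/2)\mathbf n_i.$$
Its two components again have these signs, and later iterations preserve them. Hence the orbit slides on the new edge.

The initial distance from the new line is $s_i\phi+O(\phi^2)$. By (26), the following sweeps contribute $2c_is_i\phi+O(\phi^2)$ before this distance falls below $\phi^2$. Altogether, the $m$ corners contribute to $\sum S$ at least
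$$3\sum_{i=0}^{m-1}c_is_i\phi-O(\phi)\longrightarrow\tfrac32\cos^2\phi_*\qquad(m\to\infty).$$

Finally, intersect $E_m$ with $\{\langle\zeta-p,\mathbf u_m\rangle\le0\}$, where $p$ now lies on the last edge beyond all points counted. Since $s_m,c_m>0$, this $p$ is the unique lowest point. All the cuts preserve the upward ray from $\zeta^0-2\mathbf e$. Translating $p$ to the origin gives a fall. As $t=1/2$, choosing $\phi_*$ small and then $m$ large proves the lemma. □

**Theorem 3.** *The threshold of Algorithm 1 has the following properties.*

*(i) For every fixed $k\ge2$,*
$$\frac2{k+6}<\frac k{2M_k}\le\liminf_{\beta\downarrow1/k}\frac{\ell^*(k,\beta)}{k\beta-1}\le\limsup_{\beta\downarrow1/k}\frac{\ell^*(k,\beta)}{k\beta-1}\le\frac{2k}{(k+1)^2}<\frac2{k+2}.$$

*(ii) For every $\beta\in(1/2,1)$,*
$$\frac{2\beta-1}{24}\le\ell^*(2,\beta)\le\frac{2(2\beta-1)}3.$$

*(iii) We have*
$$\lim_{\beta\downarrow1/2}\frac{\ell^*(2,\beta)}{2\beta-1}=\frac13.$$

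**Proof.** (i) Take $\ell=c\varepsilon$ and let $\varepsilon\downarrow0$. Condition (12) eventually holds if $c<k/(2M_k)$. Condition (25) eventually holds if $c>2k/(k+1)^2$. Apply Theorems 1 and 2, and note that $4M_k\le k^2+6k-3$.

(ii) The lower bound is Theorem 1. For $k=2$ and $\ell=2\varepsilon/3$, the left side of (25) equals $\varepsilon/(1+\beta)$. This exceeds the right side because $\beta<1$.

(iii) Since $M_2=3$, part (i) shows that the lower limit is at least $1/3$. Let $c>1/3$. By Lemma 8, some fall has gain greater than $1/(4c)$ at $\beta=1/2$. For $\ell=c\varepsilon$, the right side of (20) tends to $1/(4c)$ as $\beta\downarrow1/2$. The gain is continuous in $\beta$, so Lemma 7 gives $\ell^*(2,\beta)\le c\varepsilon$ for $\beta$ close to $1/2$. □

## 5. Conclusions

The strong convergence theorem of [3] extends to a symmetric algorithm that uses only plain projected steps for the VIP, provided that the other constraints enter as a damped correction. The price is a smaller step size. As $\beta\downarrow1/k$, the admissible range of $\lambda L$ has order $k\beta-1$, although order $\sqrt{k\beta-1}$ is available on the whole space. The limiting constant is exactly $1/3$ for two steps. For $k$ steps, our lower and upper constants are both $2/k+O(k^{-2})$.

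The divergent instances use a nonmonotone operator and a number of fixed point mappings that depends on the parameters. They do not show that the same loss occurs for monotone operators or without CFPP constraints. We have also not determined the exact limiting constant for any fixed $k\ge3$.
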